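# CONTEXTUAL PRICING FROM SALES ALONE: OPTIMAL REGRET WITH A SHARED PRICE, LOST SALES, AND ARBITRARY NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller posts one price to $n$ buyers with known features, commits inventory, and learns only how many units were sold. Valuations are linear in the features, with unknown noise that may have atoms. The existing $\widetilde O(T^{2/3})$ analysis of this market needs every buyer's purchase decision, including those of buyers who were never served, and an unproved condition on the prices played. We prove that sales alone suffice. For a fixed number of buyers and features, our algorithm MD-CPA has the optimal regret $\widetilde O(T^{2/3})$ under arbitrary bounded noise, provided the optimal decision meets all demand with probability bounded away from zero. For noise with a bounded density this proviso can be dropped and the algorithm runs in polynomial time. The main obstacle is that regression on aggregate data amplifies approximation error. We overcome it by randomising markdowns at dyadic scales and linearising the change in sales between consecutive scales. If the seller also sees whether a stockout occurred, the stockout rate can be kept below any target at all times and on every sample path. With a bounded density, regret then remains $\widetilde O(T^{2/3})$ against the constrained clairvoyant even when the target binds.

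## 1 INTRODUCTION

Optimal algorithms for contextual pricing with unknown noise rest on one fact. A buyer's decision is a noisy reading of the noise distribution at a single point, the price minus that buyer's mean valuation. A retailer rarely has such readings. Its records show that three units were sold, but neither which prospective buyers took them nor how many more would have bought from a fuller shelf.

Anonymous (2026) introduced a model in which several buyers with different features face a common price and a limited stock. Their algorithm CP-CPA observes all individual decisions and the uncensored demand. Its regret bound also assumes an *adjacent-jump budget*, a condition on how often its own prices fall near atoms of the noise. We ask whether the optimal rate survives when the seller sees nothing beyond its sales.

**Problem and algorithm.** We keep that market and reduce the feedback to $\min(\text{demand},\text{stock})$ (§3). Our algorithm, MD-CPA (Multiscale Dithered Contextual Pricing and Allocation, §4), uses a small number of fully stocked rounds to estimate the demand law roughly. It refines this estimate from censored sales, one price scale at a time, while discarding poor decisions.

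**Why a residual grid fails.** A sales count mixes $n$ values of the unknown survival function, so these values must be estimated by regression. A grid of mesh $\sigma$ has $1/\sigma$ parameters and approximation error $\sigma$, even for Lipschitz noise. Regression can inflate that error by the square root of the dimension (Lattimore et al., 2020). The resulting bound $\sqrt{T/\sigma}+T\sqrt\sigma$ is at best $T^{3/4}$.

Randomising the price removes the approximation error for quantities that are sums over buyers. Censored sales are not such a sum, and the error of linearising them is inflated in the same way. We therefore linearise *differences*. Put $\epsilon=T^{-1/3}$. Near an optimal price, expected sales change by $O(\sigma)$ between markdowns of size $\sigma$ and $2\sigma$. At that resolution, $\widetilde O(T^{2/3})$ fully stocked rounds give the coefficients of the linearisation to accuracy $\epsilon/\sqrt\sigma$. The inflated error is then
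$$\underbrace{\sigma}_{\text{difference}}\cdot\underbrace{\epsilon/\sqrt\sigma}_{\text{coefficient error}}\cdot\underbrace{1/\sqrt\sigma}_{\text{inflation}}=\epsilon$$
at every scale, and there are only $O(\log T)$ scales.

**Contributions.**

1. **Optimal regret from sales alone** (Theorem 1). Under arbitrary bounded noise and a positive optimal service level, MD-CPA has regret $\widetilde O(T^{2/3})$. No jump budget is assumed.
2. **Polynomial time for bounded densities** (Theorem 2). A simplified version attains the same rate with no condition on the service level.
3. **Coverage at every round** (Theorem 3). With one more bit of feedback, the first $t$ rounds never contain more than $\alpha t$ stockouts. The rate is preserved when the target is slack with a margin. For bounded densities it holds against the constrained clairvoyant for every target.

## 2 RELATED WORK

**Contextual dynamic pricing.** For one buyer, Kleinberg & Leighton (2003) prove the $T^{2/3}$ lower bound. It is attained by Tullii et al. (2024) for Lipschitz noise and by Xu & Wang (2026) for arbitrary noise, and Gong et al. (2026) treat higher smoothness. Like CP-CPA, these methods attach each observation to a single residual. The policy-discretisation method of Xu & Wang (2022) needs only the reward, but its exponent is $3/4$. Chen et al. (2025) study one price for several buyers with sale-or-no-sale feedback. They have no contexts, so the buyers act as a single buyer. We know of no earlier exponent below $3/4$ for our feedback.

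**Joint pricing and inventory.** Lost-sales feedback is treated without contexts by Chen et al. (2024) and Zhang et al. (2026). With contexts, Han et al. (2026a) use a known finite basis for demand. Han et al. (2026b) use a smooth location model, whose exponent approaches one as the context dimension grows. Neither covers a sum of threshold buyers with arbitrary noise.

**Online coverage.** CP-CPA controls stockouts with the update of Gibbs & Candès (2021), and Gollapudi et al. (2026) combine pathwise validity with efficiency under bandit feedback. Our safety layer is an elementary budget rule in the spirit of Wu et al. (2016).

**Borrowed techniques.** Perturbing actions so that trigonometric features become well specified is due to Maran et al. (2024). Absorbing the error of a preliminary index estimate into the features appears in Gong et al. (2026). Separating samples by accuracy level comes from Auer (2002) and Chu et al. (2011), and Stage 1 follows Fan et al. (2024). Our scale-by-scale linearisation is inspired by paralinearisation (Bony, 1981) and algorithmic chaining (Cesa-Bianchi et al., 2017).

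## 3 PROBLEM SETUP

**Protocol.** In round $t$ the seller sees $x_{t,1},\dots,x_{t,n}\in\mathbb R^d$ and chooses a price $p_t\ge0$ and a stock $K_t\in\{0,\dots,n\}$. Buyer $j$ has valuation $\langle x_{t,j},\theta^\star\rangle+\xi_{t,j}$. The demand $N_t$ counts the valuations that are at least $p_t$. **The seller observes only $\min(N_t,K_t)$.** The $k$-th unit, in cheapest-first order across suppliers, costs $\gamma_k$ to stock and $c_k$ to deliver. Unsold units perish.

For $q\in[0,1]^n$, let $N$ be a sum of independent Bernoulli$(q_j)$ variables. Its tails, mean, and expected leftover stock are
$$\tau_k(q)=\mathbb P(N\ge k),\qquad \mu(q)=\sum_jq_j=\sum_{k=1}^n\tau_k(q),\qquad b_K(q)=\sum_{k=1}^K(1-\tau_k(q)).$$
Let $S(w)=\mathbb P(\xi\ge w)$ and $q_t(p)=(S(p-\langle x_{t,j},\theta^\star\rangle))_j$. Within a round we abbreviate $\tau(q_t(p))$ to $\tau(p)$, and likewise for other functions of $q$. The expected profit is $\Psi(p,K,\tau(p))$, where
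$$\Psi(p,K,\tau)=\sum_{k=1}^K\big((p-c_k)\tau_k-\gamma_k\big).$$
We write $\|z\|_K=\sum_{k\le K}|z_k|$, use $\|\cdot\|$ for the full $\ell_1$ norm, and set every tail of index $n+1$ to zero.

**Objective.** Let $\Pi_t^\star$ be the largest expected profit in round $t$. The regret is $R_T=\sum_t(\Pi^\star_t-\Psi(p_t,K_t,\tau(p_t)))$.

**Assumptions.** The numbers $n,d,\lambda,\gamma_{\min},\kappa>0$ are fixed and known.

**Assumption 1** (Arbitrary bounded noise)**.** *The $\xi_{t,j}$ are i.i.d. with mean zero, and all valuations lie in $[0,1]$.*

**Assumption 2** (Identifying contexts)**.** *The contexts are fixed before play and have Euclidean norm at most one. With $T_1=\lceil T^{2/3}\rceil$ and $\bar x_t=\frac1n\sum_jx_{t,j}$, we have $\sum_{t\le T_1}\bar x_t\bar x_t^\top\succeq\lambda T_1I$.*

**Assumption 3** (Sorted costs)**.** *The costs are known, $0\le c_1\le\dots\le c_n\le1$, and $\gamma_{\min}\le\gamma_k\le1$.*

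**Assumption 4** (Positive service level)**.** *Each round has an optimal decision $(p^\star,K^\star)$ with stockout probability $\tau_{K^\star+1}(p^\star)\le1-\kappa$.*

An optimum exists because $S$ is upper semicontinuous and units with $c_k>p$ can be dropped. If $\Pi_t^\star=0$, we take it to be the *null decision*, with price 2 and stock 0.

For i.i.d. contexts with $\mathbb E[xx^\top]\succeq\lambda_0I$, as in Anonymous (2026), we have $\mathbb E[\bar x\bar x^\top]\succeq\lambda_0I/n$. So Assumption 2 holds with $\lambda=\lambda_0/(2n)$, except with exponentially small probability.

Assumption 4 allows the stock to sell out with certainty. It holds with $\kappa=1-\alpha$ whenever the optimum meets a stockout target $\alpha$. It also holds if all units have the same costs $(c,\gamma)$ and $\Pi_t^\star\ge n\kappa$. Indeed, declining one more unit then implies $1-\tau_{K^\star+1}\ge p^\star-c-\gamma\ge\Pi^\star_t/n$.

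## 4 THE MD-CPA ALGORITHM

For a large constant $C_0$, set
$$\epsilon=T^{-1/3},\qquad \ell=C_0\log T,\qquad \Lambda=\ell^{d+4},\qquad \delta_\sigma=\epsilon/\sqrt\sigma .$$
All *scales* $\sigma$ are powers of two. Let $h$ be the scale in $[\Lambda^2\epsilon,2\Lambda^2\epsilon)$, let $\rho=h/\delta_h$, and let $\mathcal P=h\mathbb Z\cap[0,1]$. Note that $\delta_h\le\rho$ and $h\le\rho^2\le8\Lambda^6\epsilon$.

Stage 1 stocks $n$ units at uniform prices in $[0,1]$ for $T_1$ rounds. It computes $\widehat\theta$ by least squares of $N_t/n$ on $\bar x_t$. Each later round consults the estimators of §4.2 and §4.3 in a fixed order, stopping at the first that requests a sample.

### 4.1 Dithered prices and selective estimators

Let $m=\lceil4\log_2T\rceil$, and let $Z$ be the average of $m$ independent uniform variables on $[1,2]$. For a function $f$ of the price, put $f^\sigma(p)=\mathbb Ef(p-\sigma Z)$. A negative price is posted as zero, which gives the same demand. The feature vector $\varphi_\sigma(x,p)$ lists
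$$x^\nu\cos\big(\omega(p-\langle x,\widehat\theta\rangle)\big),\qquad x^\nu\sin\big(\omega(p-\langle x,\widehat\theta\rangle)\big)$$
over integers $0\le\omega\le4m/\sigma$ and monomials $x^\nu$ of degree below $m$.

With $a_*=\kappa/(4n)$, let $X(q)\in\mathbb R^{3n}$ collect the following sums over buyers, for $1\le i\le n$:
$$P_i=\sum_jq_j^i,\qquad A_i=\sum_{j:\,1-q_j<a_*}(1-q_j)^i,\qquad B_i=\sum_{j:\,1-q_j\ge a_*}q_j^i .$$
A *surrogate* is a function $L(q)=o+\langle g,X(q)\rangle$ with coefficients bounded by a constant. A *query* consists of a price $p\in\mathcal P$, a stock $K$, a bounded function $y$ of the sales, and a surrogate $L$ for $\bar y(q)=\mathbb E\,y(\min(N,K))$.

An *estimator* has a scale $\sigma$, an accuracy $\eta\le1$, and one of two types.

- A **level** estimator targets $\bar y^\sigma(p)$. To sample a query, it stocks $K$, posts $p-\sigma Z$, and records $Y=y-o$.
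- A **difference** estimator targets $\bar y^{2\sigma}(p)-\bar y^\sigma(p)$. It stocks $K$ and tosses a fair coin. It either posts $p-2\sigma Z$ and records $Y=2y$, or posts $p-\sigma Z$ and records $Y=-2y$.

The query's feature is $\phi=g\otimes\sum_j\varphi_\sigma(x_{t,j},p)$. The estimator keeps $V=I/T+\sum_s\phi_s\phi_s^\top$ over its own samples and receives one batch of queries when consulted. If some query has $\|\phi\|_{V^{-1}}>\eta/\ell$, it *requests* a sample of the first such query. Otherwise it answers each query with $\phi^\top V^{-1}\sum_s\phi_sY_s$, adding $o$ for the level type.

### 4.2 Pilot layer

Pilot queries use stock $n$, so they reveal $N$. They go to level estimators of scale $\sigma$ and accuracy $\delta_\sigma$, whose requests are always executed.

First estimate $\mu^\sigma(p)$ for all $p\in\mathcal P$ and $h/2\le\sigma\le4\epsilon^{2/3}$, with the exact surrogate $P_1$. For $h\le\sigma\le\epsilon^{2/3}$, say that $p$ *passes* at $\sigma$ if
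$$\widehat\mu^{4\sigma}(p)-\widehat\mu^{\sigma/2}(p)\le3\delta_\sigma .$$
Retain the prices that pass at $h$. For such a price, let $\bar\sigma=\bar\sigma(p)$ be the largest scale such that $p$ passes at every scale in $[h,\bar\sigma]$.

Next consider $e_k(q)=\mathbb E\binom Nk$, the $k$-th elementary symmetric polynomial. Newton's identities give
$$e_k=(-1)^{k-1}P_k/k+Q_k(P_1,\dots,P_{k-1})$$
for a polynomial $Q_k$. For $h\le\sigma\le\bar\sigma(p)$ and $k=2,\dots,n$ in turn, estimate $e_k^\sigma(p)$, using one estimator for each $(\sigma,k)$. The surrogate replaces $Q_k$ by its tangent plane at the power sums computed from the estimates of $e_1^\sigma,\dots,e_{k-1}^\sigma$. All estimates of moments and tails are clipped to their natural ranges.

Tails are linear in the $e_k$, so this yields tail estimates $\widetilde\tau^\sigma(p)$. Let $\widetilde\Pi$ be the maximum of zero and all $\Psi(p,K,\widetilde\tau^h(p))$ over retained prices.

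### 4.3 Multiscale elimination layer

The *active* pairs start as all $(p,K)$ with $p$ retained, $K\ge1$, and $\widetilde\tau^h_{K+1}(p)\le1-3\kappa/4$. Each pair carries estimates $\widehat\tau^\sigma\in[0,1]^K$ for $h\le\sigma\le2\bar\sigma$, initially zero. Its *score* is $\widehat\Psi=\Psi(p,K,\widehat\tau^h)$. Let $\widehat\Psi_{\max}$ denote the maximum of zero and the scores of the currently active pairs.

Run phases $J=1,\frac12,\dots,h$. Each phase has its own estimators, one per scale and type, all of accuracy $J/\ell$. Phase $J$ takes three steps for every active pair.

1. **Linearise.** For $h\le\sigma\le\bar\sigma$, choose $\widehat q\in\{0,\frac1T,\dots,1\}^n$ to minimise $\|\tau(\widehat q)-\widehat\tau^\sigma\|_K$ subject to
$$\|\tau(\widehat q)-\widetilde\tau^\sigma\|\le\ell\delta_\sigma,\qquad\tau_{K+1}(\widehat q)\le1-\kappa/2.\tag{1}$$
Drop the pair if this is infeasible. Lemma A.3 gives a surrogate at $\widehat q$ for each $\tau_k$ with $k\le K$.
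2. **Estimate.** With these surrogates and $y=\mathbf 1\{\text{sales}\ge k\}$, query the differences $\tau_k^{2\sigma}-\tau_k^\sigma$. Also query the level $\tau_k^{2\bar\sigma}$, with the surrogate of scale $\bar\sigma$. Subtract successive differences from the level to obtain new estimates $\widehat\tau^\sigma$.
3. **Eliminate.** Keep only the pairs with
$$\|\widehat\tau^\sigma-\widehat\tau^h\|_K\le\ell(J+\sigma)\ \text{ for all }h\le\sigma\le2\bar\sigma,\qquad\delta_{\bar\sigma}\|\mathbf 1-\widehat\tau^{\bar\sigma}\|_K\le\ell(J+\bar\sigma).\tag{2}$$
Among these, keep the pairs with $\widehat\Psi\ge\widehat\Psi_{\max}-\ell J$.

If an estimator of phase $J$ and scale $\sigma$ requests a sample, that sample is the round's *proposal*. If none does, the *final proposal* plays the best-scoring pair at price $p-hZ$, or the null decision if no score is positive. We assign it $J=h/2$ and $\sigma=h$. Every proposal carries the *certificate*
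$$\overline\Pi=\min\{n,\ \widehat\Psi_{\max}+\ell J\},$$
evaluated at the start of phase $J$.

### 4.4 Sell-out layer

The pilot may reject the optimal price when it lies next to a large jump of demand. We will show that the optimal stock then sells out with probability close to one, so the optimum is close to an item of the *menu*
$$\mathcal M=\{(p,K):\ p\in\mathcal P,\ K\ge1,\ p\ge c_K,\ |\Psi(p,K,\mathbf 1)-\widetilde\Pi|\le\ell\rho\}.$$
A copy of EXP4 (Auer et al., 2002) chooses between following the proposal and playing a menu item. Each estimator of §4.3 has its own copy, and so does the final proposal. A menu item is credited with its realised profit, and following is credited with $\overline\Pi$. A requested sample is taken only if the proposal is followed.

An expert is a non-decreasing map
$$F:h\mathbb Z\cap[-3,3]\to\{\min(1,\epsilon(1+\rho)^i):i\ge0\}.$$
It predicts that buyer $j$ declines with probability $F(w)$, where $w$ is $p-\langle x_{t,j},\widehat\theta\rangle$ rounded up to $h\mathbb Z$ and clipped to $[-3,3]$. It recommends the menu item of largest predicted profit if that profit exceeds $\overline\Pi$. Otherwise it recommends following.

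### 4.5 Safety layer

This layer is used only in Theorem 3, where the seller also sees $\mathrm{err}_t=\mathbf 1\{N_t>K_t\}$ and has a target $\alpha\in(0,1)$. Whenever $1+\sum_{s<t}\mathrm{err}_s>\alpha t$, the seller keeps the chosen price but stocks $n$ units. The learner is given the feedback its own stock would have produced, which can be computed from $N_t$.

## 5 THEORETICAL ANALYSIS

Complete proofs are in Appendices A to C. Constants depend on the fixed parameters of the hypotheses, and not otherwise on the noise law or the contexts.

### 5.1 Regret

**Theorem 1** (Optimal regret from sales alone)**.** *Under Assumptions 1 to 4, MD-CPA satisfies*
$$\mathbb E[R_T]=O\big(T^{2/3}(\log T)^{6d+24}\big).$$

The exponent $2/3$ cannot be improved. Take $n=1$, $c_1=0$, and $\gamma_1$ below every valuation. Stocking nothing is then dominated, and the problem is ordinary posted pricing. Its minimax regret is $\Omega(T^{2/3})$ (Kleinberg & Leighton, 2003; see Xu & Wang, 2026, for the embedding with mean-zero noise).

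**Proof sketch.** Dithering makes every sum over buyers linear in $\widetilde O(1/\sigma)$ features, so an estimator inflates its surrogate's error by $\widetilde O(\sigma^{-1/2})$. Let $b$ be the expected leftover stock. The key lemma builds surrogates whose error in phase $J$ is $\widetilde O(\delta_\sigma(J+\sigma))$ on a difference, with an additional $\widetilde O(b\delta_\sigma^2)$ on a level. Given the tests (2), both inflated errors are below $J/\ell$, so each phase doubles the precision.

At the optimum, a markdown of $\sigma$ raises mean demand by only $O(\sigma/b)$. Hence either the optimum survives all tests, or $b=O(\rho)$. In the second case it suffices to know the refusal probabilities to *relative* accuracy $\rho$. The experts then have log-cardinality $\widetilde O(1/\rho)$ and the menu has size $\widetilde O(\rho/h)$, so EXP4 loses $\widetilde O(\sqrt{T/h})=\widetilde O(T^{2/3})$.

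**Theorem 2** (Bounded density)**.** *Suppose Assumptions 1 to 3 hold and the noise has a density with a known upper bound. A simplified MD-CPA has $\mathbb E[R_T]=\widetilde O(T^{2/3})$ from sales alone and runs in time polynomial in $T$.*

### 5.2 Coverage

Let $\Pi_t^\alpha$ be the best expected profit among decisions with stockout probability at most $\alpha$. This is the constrained clairvoyant of Anonymous (2026).

**Theorem 3** (Coverage at every round)**.** *With the safety layer, $\sum_{s\le t}\mathrm{err}_s\le\alpha t$ for every $t$ and every sequence of valuations. Under Assumptions 1 to 3, the following also hold.*

*(a) Suppose every decision with stockout probability above $\alpha$ is suboptimal by at least a fixed $\Delta>0$. Then $\mathbb E[R_T]=\widetilde O(T^{2/3})$ for arbitrary noise.*

*(b) Suppose the noise has a density with a known upper bound. Then the algorithm of Theorem 2, run with a penalised score, has expected profit at least $\sum_t\Pi^\alpha_t-\widetilde O(T^{2/3})$.*

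**Proof sketch.** Each intervention earns $\alpha$ units of stockout budget. The safety layer therefore costs at most $2n/\alpha$ times the accumulated excess stockout probability, plus $O(\sqrt T)$. In (a) this excess is controlled by the regret. In (b) we include it in the objective.

## 6 CONCLUSION

In the shared-price market, a seller who sees only its sales can learn at the optimal rate $T^{2/3}$, the rate for a single observed buyer. Atoms in the noise require no condition on the prices played.

**Limitations and outlook.** The results concern the dependence on $T$ for fixed $n$ and $d$. The constants grow at least exponentially in $n$ and the logarithmic factor has degree $O(d)$, whereas the bound for CP-CPA is polynomial in both. The sell-out layer enumerates exponentially many experts. The contexts may not react to the seller's actions. We do not know whether Assumption 4 can be removed for arbitrary noise.

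# A PROOF OF THEOREM 1

The letter $C$ denotes constants that depend on the fixed parameters but not on $C_0$ or $T$. We choose $C_0$ large relative to these finitely many constants. We may then assume that $T$ is large, since otherwise the theorem is trivial. In particular, $h\le\epsilon^{2/3}$ and $\ell\rho$ is smaller than any required constant. The index $t$ is omitted within a round.

## A.1 Two facts about demand

**Lemma A.1** (Influence of a buyer)**.** *Let $q\le q'$ coordinatewise, and let $N_{-j}$ omit buyer $j$. Then $\|\tau(q')-\tau(q)\|=\|q'-q\|=\mu(q')-\mu(q)$, and*
$$(q'_j-q_j)\,\mathbb P_q(N_{-j}<K)\le\|\tau(q')-\tau(q)\|_K,\qquad b_K(q)\,\|q'-q\|\le n^2\|\tau(q')-\tau(q)\|_K .$$

*Proof.* The tails increase with $q$ and sum to $\mu$, which gives the identity. Expected sales $\sum_{k\le K}\tau_k$ are affine in $q_j$ with slope $\mathbb P(N_{-j}<K)$. Raising coordinate $j$ first gives the first inequality. For the second, use $\mathbb P_q(N_{-j}<K)\ge\mathbb P_q(N<K)\ge b_K(q)/n$ and sum over $j$. □

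**Lemma A.2** (Markdowns from the optimum)**.** *Suppose $\Pi^\star>0$, and put $b^\star=b_{K^\star}(p^\star)$. Then $p^\star-c_{K^\star}\ge\gamma_{\min}$, and for all $s\ge0$,*
$$\|\tau(p^\star-s)-\tau(p^\star)\|_{K^\star}\le Cs,\qquad b^\star\big(\mu(p^\star-s)-\mu(p^\star)\big)\le Cs .$$

*Proof.* The last unit is worth stocking, so $(p^\star-c_{K^\star})\tau_{K^\star}(p^\star)\ge\gamma_{\min}$. For $s\le p^\star$, optimality gives
$$0\ge\Psi(p^\star-s,K^\star,\tau(p^\star-s))-\Pi^\star\ge\gamma_{\min}\|\tau(p^\star-s)-\tau(p^\star)\|_{K^\star}-ns .$$
Larger $s$ gives the same demand as $s=p^\star$. The last bound follows from Lemma A.1. □

## A.2 Linearising censored sales

Let $b_0=a_*^{n+1}/4$. The next lemma does not require $\widehat q$ to be close to $q$. Only the two demand laws need to be close.

**Lemma A.3** (Surrogates)**.** *Let $1\le k\le K\le n$ and $\tau_{K+1}(\widehat q)\le1-\kappa/2$, and put $\widehat b=b_K(\widehat q)$. From $(k,K,\widehat q)$ one can compute a surrogate $L$ whose remainder $\mathcal R=\tau_k-L$ has the following property. Suppose $q\le q'$, and both tail vectors are within $\delta\le b_0$ of $\tau(\widehat q)$ in $\|\cdot\|$. Put*
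$$r=\|\tau(q)-\tau(\widehat q)\|_K+\|\tau(q')-\tau(\widehat q)\|_K .$$
*Then*
$$|\mathcal R(q')|\le C\delta(r+\widehat b\delta),\qquad|\mathcal R(q')-\mathcal R(q)|\le C\delta r .$$

*Proof.* Since $\widehat b\le b_K(q)+r$, Lemma A.1 gives
$$\|q'-q\|\le2\delta,\qquad\widehat b\,\|q'-q\|\le Cr.\tag{3}$$

*Case 1: $\widehat b>b_0$.* By Newton's identities, $\tau$ and $P=(P_1,\dots,P_n)$ are polynomial functions of each other. Let $L$ be the tangent plane of $\tau_k$, as a function of $P$, at $P(\widehat q)$. Both $P(q)$ and $P(q')$ lie within $C\delta$ of $P(\widehat q)$, so
$$|\mathcal R(q')|\le C\delta^2,\qquad|\mathcal R(q')-\mathcal R(q)|\le C\delta\|q'-q\|.\tag{4}$$
Multiply the right sides by $\widehat b/b_0>1$ and use (3).

*Case 2: $\widehat b\le b_0$.* We proceed in four steps.

*Step 1 (the buyers split into two groups).* Each of $q,q',\widehat q$ has $\mathbb P(N\le K)\ge\kappa/4$ and $b_K\le2b_0$. For any one of them, sort the refusal probabilities $a_j=1-q_j$ increasingly. If $K<n$, the event $N\le K$ requires a refusal among the first $K+1$ buyers. Hence $a_{K+1}\ge\kappa/(4n)=a_*$. The event $N<K$ occurs if buyers $K,\dots,n$ all refuse. Hence
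$$a_K\le b_K/a_*^n\le a_*/2.\tag{5}$$
So exactly $K$ buyers, which we call *sure*, have $a_j\le a_*/2$. All others have $a_j\ge a_*$.

Factor the generating function $G(z)=\prod_j(a_j+q_jz)$ as $WU$, where $W$ contains the sure buyers. Write $A=(A_1,\dots,A_K)$ and $B=(B_1,\dots,B_{n-K})$. By Newton's identities, $A$ and the coefficients of $W$ are polynomial functions of each other. The same holds for $B$ and $U$. Hats and primes refer to $\widehat q$ and $q'$, and norms of polynomials are norms of their coefficients.

*Step 2 (the factorisation is stable).* We have
$$G-\widehat G=(W-\widehat W)U+\widehat W(U-\widehat U).\tag{6}$$
All three differences vanish at $z=1$. Dividing by $z-1$ gives
$$\sum_{i=1}^n(\tau_i(q)-\tau_i(\widehat q))z^{i-1}=Y_1U+\widehat WY_2,\qquad\deg Y_1<K,\quad\deg Y_2<n-K.$$
This is a square linear system in $(Y_1,Y_2)$ with bounded entries. Its determinant is, up to sign, the resultant of $\widehat W$ and $U$ with formal degrees $K$ and $n-K$:
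$$\prod_{i,j}(\widehat q_ia_j-\widehat a_iq_j)=\prod_{i,j}(a_j-\widehat a_i)\ge(a_*/2)^{n^2}.$$
Here $i$ ranges over the sure buyers of $\widehat q$ and $j$ over the non-sure buyers of $q$. Thus $\|W-\widehat W\|$, $\|U-\widehat U\|$, $\|A-\widehat A\|$ and $\|B-\widehat B\|$ are all at most $C\delta$.

*Step 3 (sales determine the sure group more precisely).* Read (6) modulo $z^K$. The remaining coefficients of $G-\widehat G$ are $O(r)$. Those of $\widehat W$ are $O(\widehat b)$, by (5). Since $U(0)\ge a_*^n$, the polynomial $U$ has a bounded inverse modulo $z^K$. So the coefficients of $W-\widehat W$ below degree $K$ are $O(r+\widehat b\delta)$. Its top coefficient is minus their sum. Therefore
$$\|A-\widehat A\|\le C(r+\widehat b\delta).\tag{7}$$
Steps 2 and 3 apply equally to $q'$.

*Step 4 (the tangent plane).* Write $\tau_k=H(A,B)$, where the polynomial $H$ is one minus the sum of the coefficients of $WU$ below degree $k$. Let $L$ be its tangent plane at $(\widehat A,\widehat B)$.

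If $A=0$ then $W=z^K$, so $H(0,B)=1$ identically. The second derivatives of $H$ in $B$ are therefore $O(\|A\|)$. Also $\|\widehat A\|\le C\widehat b$, by (5). On the convex hull of our three points, changing $A$ first and then $B$ gives
$$\|\nabla_A(H-L)\|\le C\delta,\qquad\|\nabla_B(H-L)\|\le C(r+\widehat b\delta).\tag{8}$$
Integrating from $(\widehat A,\widehat B)$ to $(A',B')$, and using Step 2 and (7), proves the first claim.

Since $q\le q'$, these two vectors have the same sure buyers. For a sure buyer $j$, we have $N_{-j}<K$ whenever all non-sure buyers refuse. This has probability at least $a_*^n$, so Lemma A.1 gives $\|A'-A\|\le Cr$. Also $\|B'-B\|\le C\|q'-q\|$. By (8) and (3),
$$|\mathcal R(q')-\mathcal R(q)|\le C\delta r+C(r+\widehat b\delta)\|q'-q\|\le C\delta r.\qquad\square$$

## A.3 The estimators

In Stage 1, $\mathbb E[N_t/n]=\langle\bar x_t,\theta^\star\rangle$. Assumption 2 and Hoeffding's inequality give
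$$\|\widehat\theta-\theta^\star\|_2\le C\epsilon\sqrt{\log T}\le h/(8m)\tag{9}$$
with probability at least $1-1/T$. We condition on such an outcome of Stage 1.

**Lemma A.4** (Dithering gives a linear model)**.** *Let $\psi:\mathbb R\to[0,1]$ be measurable, $h/2\le\sigma\le4\epsilon^{2/3}$, and $s\in\{\sigma,2\sigma\}$. There is a vector $w$ with entries in $[-2,2]$ such that, for all contexts $x$ and all $p\in[0,1]$,*
$$\big|\mathbb E\psi(p-sZ-\langle x,\theta^\star\rangle)-\langle\varphi_\sigma(x,p),w\rangle\big|\le T^{-2}.$$

*Proof.* The argument of $\psi$ lies in $(-\pi,\pi)$. Expand $\psi$ there in its $L^2$ Fourier series, whose coefficients satisfy $|\psi_\omega|\le1$. Since $Z$ has a bounded density, the expectation equals
$$\sum_{\omega\in\mathbb Z}\psi_\omega\,\mathbb E[e^{-i\omega sZ}]\,e^{i\omega(p-\langle x,\widehat\theta\rangle)}e^{i\omega\langle x,\widehat\theta-\theta^\star\rangle}.$$
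Put $\Omega=4m/\sigma$. We have $|\mathbb Ee^{-i\omega sZ}|\le(2m/|\omega s|)^m$, so the frequencies $|\omega|>\Omega$ contribute at most $\Omega2^{-m}$.

For $|\omega|\le\Omega$, (9) gives $|\omega|\,\|\widehat\theta-\theta^\star\|_2\le1$. Replace the last exponential by its Taylor polynomial in $x$ of degree $m-1$. Its coefficients have modulus at most one, and its error is at most $1/m!\le2^{-m}$. The total error is at most $(3\Omega+1)2^{-m}\le T^{-2}$. Take real parts and merge the frequencies $\pm\omega$. □

The *defect* of a query is the absolute value of its target with $\bar y$ replaced by $\bar y-L$. The query is *admissible* if its defect is at most $\eta\sqrt\sigma/\Lambda$, where $\eta$ and $\sigma$ belong to its estimator.

**Lemma A.5** (Sample count and accuracy)**.** *Each estimator takes at most $\Lambda/(\sigma\eta^2)$ samples. With probability at least $1-1/T$, the following holds for all estimators and rounds. If an answered query and all queries previously sampled by its estimator are admissible, then the answer is within $\eta$ of its target.*

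*Proof. Counting.* The features have dimension $D\le Cm^{d+1}/\sigma$ and bounded entries. Each sample multiplies $\det V$ by at least $1+\eta^2/\ell^2$. After $M\le T$ samples,
$$(1+\eta^2/\ell^2)^M\le\det(TV)\le(1+CT^2)^D.$$
Hence $M\le CD\ell^2\eta^{-2}\log T\le\Lambda/(\sigma\eta^2)$.

*Independence.* Number the estimators in the order of consultation, and give the final proposal the last index. For each round $t$ and index $i$, draw independent seeds $\chi_{t,i}$ and $\chi'_{t,i}$. The first supplies the dither, coin and valuations if round $t$ is a sample for $i$. The second supplies the choice of the EXP4 copy of $i$, and the valuations if that copy plays a menu item. This construction has the same law as the actual process.

Let $\mathcal F_i$ be generated by all $\chi_{t,i'}$ with $i'<i$ and all $\chi'_{t,i'}$ with $i'\le i$. We claim that the queries and sampled rounds of estimator $i$ are $\mathcal F_i$-measurable, so that its answers are $\mathcal F_{i+1}$-measurable. This follows by induction on $i$, and then on $t$, from three facts.

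- Earlier estimators determine whether $i$ is consulted, and also its queries, menu and certificate.
- Its requests depend only on current and previously sampled features.
- Its EXP4 copy receives either a certificate or a reward generated by $\chi'_{t,i}$, and never a value $Y_s$.

Given $\mathcal F_i$, the design of estimator $i$ is therefore fixed, and its responses are independent and bounded.

*Error.* Apply Lemma A.4 to each of the $3n$ summands defining $X$. This gives one vector $w$ per estimator, with $\|w\|_2^2\le16D\le T$, such that every admissible query has
$$\mathbb EY=\langle\phi,w\rangle+\zeta,\qquad|\zeta|\le\eta\sqrt\sigma/\Lambda+CT^{-2}\le2\eta\sqrt\sigma/\Lambda .$$
For an answered query put $z_s=\phi^\top V^{-1}\phi_s$. Then $\sum_sz_s^2\le\|\phi\|^2_{V^{-1}}\le\eta^2/\ell^2$. The error of the answer is
$$\sum_sz_s(Y_s-\mathbb E[Y_s\mid\mathcal F_i])\;-\;T^{-1}\phi^\top V^{-1}w\;+\;\Big(\sum_sz_s\zeta_s-\zeta\Big).$$
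By Hoeffding's inequality, the first term has size at most $C\eta\sqrt{\log T}/\ell$, except with probability $T^{-3}$. The second has size at most $\eta/\ell$. The third has size at most $(1+\eta\sqrt M/\ell)\cdot2\eta\sqrt\sigma/\Lambda\le4\eta/\sqrt\Lambda$. The sum is at most $\eta$. A union bound over at most $T^2$ queries finishes the proof. □

Let $\mathcal G$ be the event that (9) and the conclusion of Lemma A.5 hold, so $\mathbb P(\mathcal G)\ge1-2/T$. The next four lemmas are stated on $\mathcal G$. The proofs of Lemmas A.6 and A.7 show that every query is admissible. They proceed by induction in the order in which queries are made, so all earlier answers may be assumed accurate.

## A.4 The pilot layer

**Lemma A.6** (Pilot accuracy)**.**

*(i) For $h\le\sigma\le\epsilon^{2/3}$, a price $p$ passes at $\sigma$ whenever $\mu(p-8\sigma)-\mu(p)\le\delta_\sigma$.*

*(ii) If $h\le\sigma\le\bar\sigma(p)$ and $p'\in[p-4\sigma,p-\sigma]$, then $\|\widetilde\tau^\sigma(p)-\tau(p')\|\le C\delta_\sigma$ and $\|\widetilde\tau^h(p)-\tau(p')\|\le C\delta_h$.*

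*(iii) $|\widetilde\Pi-\Pi^\star|\le C\rho$.*

*Proof.* Queries for $\mu$ have defect zero. So the passing statistic has error at most $\delta_{4\sigma}+\delta_{\sigma/2}\le2\delta_\sigma$. Since $Z\in[1,2]$,
$$\mu(p-4\sigma)-\mu(p-\sigma)\le\mu^{4\sigma}(p)-\mu^{\sigma/2}(p)\le\mu(p-8\sigma)-\mu(p).$$
This proves (i). It also shows that if $p$ passes, then $q_t(\cdot)$ varies by at most $5\delta_\sigma$ in $\|\cdot\|$ on $[p-4\sigma,p-\sigma]$.

Consequently, the estimates of $e_1^\sigma,\dots,e_{k-1}^\sigma$ are within $C\delta_\sigma$ of $e_1(p'),\dots,e_{k-1}(p')$ throughout that interval. The tangent plane of $Q_k$ then has error at most $C\delta_\sigma^2$. This is at most $\delta_\sigma\sqrt\sigma/\Lambda$, because $\sigma\ge\Lambda^2\epsilon$. The query for $e_k$ is thus admissible, and the first bound in (ii) follows. The second follows by chaining the overlapping intervals for the scales $h,2h,\dots,\sigma$, since $\delta_h+\delta_{2h}+\dots\le C\delta_h$.

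By (ii), every candidate for $\widetilde\Pi$ is at most $\Psi(p,K,\tau(p-h))+C\delta_h\le\Pi^\star+C\rho$. For the lower bound, assume $\Pi^\star>0$, and let $\bar p$ be $p^\star$ rounded down to $\mathcal P$. The total variation of $\mu$ is at most $n$. So some $p=\bar p-8ih$ with $0\le i\le n/\delta_h$ satisfies the condition of (i) at scale $h$. This price obeys $p\ge p^\star-C\rho\ge c_{K^\star}$. By (ii) and monotonicity of demand, $\Psi(p,K^\star,\widetilde\tau^h(p))\ge\Pi^\star-C\rho$. □

## A.5 The elimination layer

**Lemma A.7** (Each phase doubles the precision)**.** *The estimates produced in phase $J$ satisfy $\|\widehat\tau^\sigma-\tau^\sigma\|_K\le J$. At the start of phase $J$, including $J=h/2$, each active pair satisfies, for $h\le\sigma\le2\bar\sigma$,*
$$\begin{aligned}\|\widehat\tau^\sigma-\tau^\sigma\|_K&\le2nJ,&\qquad\|\tau^\sigma-\tau^h\|_K&\le3\ell(J+\sigma),\\ \delta_{\bar\sigma}\,b_K^{\bar\sigma}&\le3\ell(J+\bar\sigma),&\widehat\Psi&\ge\widehat\Psi_{\max}-2\ell J.\end{aligned}\tag{10}$$

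*Proof.* For $J=1$, (10) is trivial. If phase $J$ has error at most $J$, its elimination step gives (10) for $J/2$. It remains to show that (10) makes the queries of phase $J\ge h$ admissible.

Fix an active pair and a scale $h\le\sigma\le\bar\sigma$. Put
$$q=q_t(p-\sigma Z),\qquad q^0=q_t(p-2\sigma),\qquad q'=q_t(p-2\sigma Z).$$
Then $q\le q^0\le q'$. By monotonicity and (10),
$$\mathbb E\|\tau(q)-\tau(q^0)\|_K+\mathbb E\|\tau(q')-\tau(q^0)\|_K=\|\tau^{2\sigma}-\tau^\sigma\|_K\le6\ell(J+\sigma).\tag{11}$$
In particular, $\|\tau(q^0)-\widehat\tau^\sigma\|_K\le C\ell(J+\sigma)$.

Rounding $q^0$ down to the grid changes its tails by at most $n/T$. The rounded vector satisfies (1), by Lemma A.6(ii) and the definition of the initial active set. The minimiser $\widehat q$ therefore has $\|\tau(\widehat q)-\tau(q^0)\|_K\le C\ell(J+\sigma)$. In the notation of Lemma A.3, (11) now gives
$$\mathbb Er\le C\ell(J+\sigma),\qquad\widehat b\le b_K^\sigma+\mathbb Er .$$

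By (1) and Lemma A.6(ii), Lemma A.3 applies with $\delta=2\ell\delta_\sigma$. The difference query has defect at most
$$\mathbb E|\mathcal R(q')-\mathcal R(q)|\le C\ell^2\delta_\sigma(J+\sigma).$$
For $\sigma=\bar\sigma$, (10) gives $\widehat b\,\delta_\sigma\le C\ell(J+\sigma)$. The level query therefore has defect at most
$$\mathbb E|\mathcal R(q')|\le C\ell^3\delta_\sigma(J+\sigma).\tag{12}$$
Both queries are admissible, because
$$\frac{C\ell^3\delta_\sigma(J+\sigma)}{(J/\ell)\sqrt\sigma/\Lambda}=C\ell^4\Lambda\epsilon\Big(\frac1\sigma+\frac1J\Big)\le\frac{2C\ell^4}{\Lambda}\le1 .$$
Each new tail vector is assembled from $O(n\log T)$ answers of accuracy $J/\ell$. Its error is thus at most $J$. □

Call a round *regular* if $\Pi^\star=0$ or $\mu(p^\star-9h)-\mu(p^\star)\le\delta_h$.

**Lemma A.8** (Certificates)**.** *A proposal of phase $J$ and scale $\sigma$ has expected profit at least $\overline\Pi-C\ell(J+\sigma)$. In a regular round, $\overline\Pi\ge\Pi^\star$.*

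*Proof.* Playing $(p,K)$ with markdown $sZ$ earns at least $\Psi(p,K,\tau^s)-2ns$. Proposals use $h\le s\le\min(2\sigma,2\bar\sigma)$, so the first claim follows from (10). For a null proposal it follows from $\overline\Pi\le\ell J$.

For the second claim, assume $\Pi^\star>0$ and consider the pair $(\bar p,K^\star)$. By regularity and Lemma A.6, $\bar p$ passes at $h$, and $\widetilde\tau^h_{K^\star+1}(\bar p)\le1-\kappa+C\delta_h$. So the pair is initially active. We show that it is never eliminated.

Lemma A.2 gives $\|\tau^\sigma(\bar p)-\tau(p^\star)\|_{K^\star}\le C\sigma$ for all $\sigma\ge h$. Hence the pair passes the first test in (2).

For the second test, note that $b_{K^\star}^{\bar\sigma}(\bar p)\le b^\star$. It therefore suffices to show $b^\star\delta_{\bar\sigma}\le C\bar\sigma$. If $2\bar\sigma>\epsilon^{2/3}$, this holds because $\delta_{\bar\sigma}\le3\bar\sigma$. Otherwise $\bar p$ fails at $2\bar\sigma$, and Lemmas A.6(i) and A.2 give
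$$b^\star\delta_{2\bar\sigma}\le b^\star\big(\mu(p^\star-17\bar\sigma)-\mu(p^\star)\big)\le C\bar\sigma .$$

Finally, after the estimation step of phase $J$, this pair has score at least $\Pi^\star-CJ$. Every score is at most $\Pi^\star+2nh+J$. So the pair survives the comparison of scores. It enters every phase $J$ with score at least $\Pi^\star-CJ$, which gives $\overline\Pi\ge\Pi^\star$. □

## A.6 The sell-out layer

**Lemma A.9** (A good expert)**.** *There is an expert, depending only on $S$ and $T$, whose recommendation has expected credit at least $\Pi^\star-C\rho^2$ in every round with a proposal.*

*Proof.* Let $F(w)$ be the smallest allowed value that is at least $1-S(w+h)$. Write $a_j(p)$ for the true refusal probability. By (9), the predicted one satisfies
$$a_j(p)\le a^F_j(p)\le(1+\rho)\,a_j(p+3h)+\epsilon.\tag{13}$$
Menu items have $p\ge c_K$, so this expert never overestimates their profit. Its expected credit is therefore at least $\overline\Pi$, and at least every predicted profit on the menu. In a regular round, Lemma A.8 finishes the proof.

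In any other round, Lemma A.2 gives $b^\star\le Ch/\delta_h=C\rho$. Let $p^\circ=\bar p-3h$, which is at least $c_{K^\star}$. We have $|\Psi(p^\circ,K^\star,\mathbf 1)-\Pi^\star|\le b^\star+4nh$. By Lemma A.6(iii), $(p^\circ,K^\star)$ is on the menu.

Increasing each refusal probability by a factor of at most $1+\rho$ increases the probability of any outcome by a factor of at most $(1+\rho)^n$. Adding at most $\epsilon$ to each changes the probability of any event by at most $n\epsilon$. By (13) and $p^\circ+3h\le p^\star$, the predicted tails at $p^\circ$ satisfy
$$1-\tau_k^F\le(1+\rho)^n(1-\tau_k(p^\star))+n\epsilon .$$
The predicted profit is thus at least $\Pi^\star-C(h+\rho b^\star)\ge\Pi^\star-C\rho^2$. □

## A.7 Proof of Theorem 1

We use the following guarantee (Bubeck & Cesa-Bianchi, 2012, Theorem 4.2). With $M$ actions, $E$ experts and rewards in $[0,1]$, the expected shortfall of EXP4 against any fixed expert over $T$ steps is at most $\sqrt{2TM\log E}$. Rewards and advice may depend on the past.

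Our credits lie in $[-n,n]$, and unused steps and actions can be padded with zero rewards. The menu has at most $C\ell\rho/h$ items. An expert is specified by $O(\rho^{-1}\log T)$ thresholds, so $\log E\le C\rho^{-1}\log^2T$. There are $O(\log^2T)$ copies of EXP4.

In a round with a proposal, write the loss as
$$(\Pi^\star-\text{good expert's credit})+(\text{good expert's credit}-\text{our credit})+(\text{our credit}-\text{our profit}).$$
The last term vanishes unless the proposal is followed. All terms are bounded, so the complement of $\mathcal G$ contributes $O(1)$ in total. Up to constant factors, the remaining expected contributions are as follows.

| Source | Bound | Reason |
|---|---|---|
| Stage 1 | $\epsilon^{-2}$ | length $T_1$ |
| Pilot samples | $\ell\Lambda\epsilon^{-2}$ | Lemma A.5 and $\sigma\delta_\sigma^2=\epsilon^2$ |
| First term | $\rho^2T$ | Lemma A.9 |
| Second term | $\ell^4\sqrt{T/h}$ | EXP4 guarantee |
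| Third term, final proposals | $\ell hT$ | Lemma A.8 |
| Third term, samples | $\sum_{J,\sigma}\ell(J+\sigma)\dfrac{\Lambda\ell^2}{\sigma J^2}\le\dfrac{C\ell^5\Lambda}{h^2}$ | Lemmas A.5 and A.8 |

Every entry is at most $C\Lambda^6T^{2/3}$, and $\Lambda^6=O((\log T)^{6d+24})$. □

# B PROOF OF THEOREM 2

Simplify MD-CPA in three ways. Omit the conditions involving $\kappa$ from the initial active set and from (1). Always use the surrogate of Case 1 in Lemma A.3. Always follow the proposal. What remains consists of ridge regressions and searches over sets of polynomial size, so the running time is polynomial in $T$.

If the density is at most $L_S$, then
$$\|\tau(p)-\tau(p')\|=\|q_t(p)-q_t(p')\|\le nL_S|p-p'|.\tag{14}$$
By Lemma A.6(i), every price passes at each tested scale with $8nL_S\sigma\le\delta_\sigma$. So every price is retained and has $\delta_{\bar\sigma}\le C\bar\sigma$. Every round is regular.

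The bounds (4) hold for every $\widehat q$ and every $k\le n$. Take $\delta=2\ell\delta_\sigma$ in them. By (14), each difference query has defect at most $C\ell\delta_\sigma\sigma$. Each level query has defect at most $C\ell^2\delta_{\bar\sigma}^2\le C\ell^2\delta_{\bar\sigma}\bar\sigma$. Both are within the bound (12), so Lemma A.7 holds.

Lemma A.8 holds as well. The pair $(\bar p,K^\star)$ is initially active, (14) replaces Lemma A.2, and the second test in (2) is automatic. Each proposal thus has regret at most $C\ell(J+\sigma)$. Summing as in §A.7 proves the theorem. □

# C PROOF OF THEOREM 3

## C.1 Coverage and the cost of intervening

An intervention causes no stockout. In any other round, $1+\sum_{s<t}\mathrm{err}_s\le\alpha t$. The coverage claim follows by induction.

Let $(p_t,K_t)$ now denote the learner's own decision, and let $\beta_t=\tau_{K_t+1}(p_t)$. Let $I$ be the number of interventions. Let $M_t$ be the sum of $\mathrm{err}_s-\beta_s$ over the rounds $s\le t$ without intervention. This is a martingale, and Doob's inequality gives $\mathbb E\max_t|M_t|\le\sqrt T$. If the last intervention occurs in round $t$, then
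$$\alpha t-1<\sum_{s\le t}\mathrm{err}_s\le\alpha(t-I)+\sum_{s\le T}(\beta_s-\alpha)_++M_t .$$
Hence $\alpha\,\mathbb EI\le1+\sqrt T+\mathbb E\sum_s(\beta_s-\alpha)_+$.

An intervention costs at most $2n$ and does not alter the learner's feedback. Define
$$\Psi_\alpha(p,K,\tau)=\Psi(p,K,\tau)-\frac{2n}\alpha(\tau_{K+1}-\alpha)_+ .$$
The seller's expected profit is then at least
$$\mathbb E\sum_t\Psi_\alpha(p_t,K_t,\tau(p_t))-C\sqrt T.\tag{15}$$

## C.2 The two regret bounds

*(a)* Assumption 4 holds with $\kappa=1-\alpha$. In each round, $(\beta_t-\alpha)_+$ is at most the learner's regret in that round divided by $\Delta$. Theorem 1 and (15) give the claim.

*(b)* Sales and the stockout bit together reveal $\min(N,K+1)$. Run the algorithm of Appendix B with $\Psi_\alpha$ as its score. Let each pair estimate its first $K'=\min(K+1,n)$ tails, and use $\|\cdot\|_{K'}$ and $b_{K'}$ throughout.

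The defect bounds of Appendix B hold for every tail, so Lemma A.7 is unchanged. By (14), the proof of Lemma A.8 needs only three properties of the objective.

- It is Lipschitz in $p\in[0,1]$ and in the estimated tails.
- It is at most $n$, and the null decision has value zero.
- A decision of positive value has $K\ge1$ and $p\le1$.

All three hold for $\Psi_\alpha$. The learner therefore has expected regret $\widetilde O(T^{2/3})$ for this objective. Finally, $\max_{p,K}\Psi_\alpha(p,K,\tau(p))\ge\Pi_t^\alpha$, because the penalty vanishes on feasible decisions. The claim follows from (15). □
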